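# A Short Proof of the Single-Product Convex Hull Theorem for Quick-Commerce Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Rong and Wang solve quick-commerce assortment problems with two exponential families of linear inequalities. Their main convexification theorem states that these families describe the convex hull of the set linking one assortment decision to all multinomial logit choice probabilities, and that each family alone describes the hull of a one-sided version of this set. We give an elementary proof of all three statements. We split a choice probability vector into a part in which the product is offered and a part in which it is not. The possible splits form a box, and the assortment variable is a linear function on that box. Its values at two opposite corners give the two families. The same calculation proves validity, sufficiency and linear-time separation, without using any other convex hull theorem.

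**Key words:** quick commerce; assortment optimization; multinomial logit model; convexification; disjunctive programming

## 1. Introduction

A quick-commerce retailer fills online orders from a nearby store. It may show different products to different online segments, but it can show only what the store carries. Chen et al. (2026) study the resulting assortment problem when each segment follows a multinomial logit (MNL) model. The problem is NP-hard, and they solve it by integer programming.

The strength of their formulation depends on how it links the binary assortment variables to the choice probabilities. Separation over the convex hull of this relation is NP-hard when all assortment variables are kept. When one assortment variable is kept, together with all choice probabilities, they determine the hull explicitly. This is their Theorem 5, the central polyhedral result of their paper and the subject of this note. Statement numbers refer to the arXiv versions of the cited papers.

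### 1.1. Contribution

1. We prove their Theorem 5 in full, for the equality set and both one-sided sets (Theorem 1). The proof uses the definition of a convex combination and the range of a linear function on a box. It needs no description of vertices, sorting, projective transformation or integrality theorem.

2. Their Theorems 3 and 4, on validity and separation, are prerequisites of the original proof. Here they are consequences, and separation takes $\mathcal O(n)$ operations (Corollary 1).

3. The same split shows that one of the one-sided descriptions remains exact under arbitrary precedence constraints (Proposition 2). An example shows that the other two descriptions do not.

### 1.2. Literature Review

We know of two earlier routes to the hull. The first is that of Chen et al. (2026). They identify the vertices of the choice probability polytope and prove validity by interpolating truncated functions at those vertices. They then solve two fractional separation problems by an ordering argument. For each family, they use the resulting order to construct $n+1$ points and verify explicit convex multipliers. A further lemma joins the two one-sided hulls.

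The second route is shorter, but rests on general results. He et al. (2025, Section 3.1) use a projective correspondence between convex hulls to pass to the Boolean quadric polytope of a star. They then apply the theorem of Padberg (1989, Proposition 8) that the inequalities of McCormick (1976) describe this polytope for acyclic graphs. The outcome is an extended formulation of the equality hull, from which the product variables can be eliminated. This is the work closest to ours: our box is their scaled McCormick system. We show directly that its points are the splits into two faces, which makes both the projective correspondence and Padberg's theorem unnecessary.

The expression of the inequalities through minima and maxima is also known. It appears in He et al. (2026, (5d)–(5e)) for multi-purchase models, and the minimum terms are implicit in the linear program of Cao et al. (2023). Zhu et al. (2026, Theorem 3) prove a hull theorem of this form for discrete pricing, using projective convexification and three decomposition lemmas. These papers treat settings beyond ours, and our claim of simplicity concerns only the theorem of Chen et al.

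Last, splitting a point between two polyhedra is the basic idea of disjunctive programming (Balas 1998). Anderson et al. (2020) project such a split to obtain an exponential family with fast separation for a ReLU unit. Chen et al. (2026, Remark 2) themselves mention disjunctive programming, but set it aside because of its additional variables. Our observation is that, in this problem, each copied coordinate is either fixed or confined to an interval independent of the others.

### 1.3. Organization

Section 2 gives the model. Section 3 states the convex hull theorem and illustrates the argument. Section 4 gives two applications, and Section 5 concludes. Proofs follow the references. The entire proof of the main theorem is in Section EC.1.1.

## 2. Model

### 2.1. Formulation

Let $N=\{1,\dots,n\}$ be the set of products. A consumer segment has preference weights $u=(u_0,u_1,\dots,u_n)$, where $u_0>0$ is the weight of the no-purchase option and $u_t\ge0$ for $t\in N$. The transformation of Charnes and Cooper (1962) sends an assortment $x\in\{0,1\}^n$ to
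$$
y=(y_0,y_1,\dots,y_n)=\operatorname{ext}(x):=\frac{(1,x)}{u_0+\sum_{t\in N}u_tx_t},
$$
so that $u_ty_t$ is the probability of choosing option $t$. Our vector $y$ includes the coordinate $y_0$. Define
$$
C:=\{y\in\mathbb R^{n+1}\mid 0\le y_t\le y_0\text{ for }t\in N\},
\qquad
Y:=\{y\in C\mid u^\top y=1\}.
$$
The polytope $Y$ is the convex hull of the vectors $\operatorname{ext}(x)$, as Proposition 1(i) confirms. The main proof uses only its defining inequalities.

Fix a product $j\in N$. The three sets to be convexified are
$$
\begin{aligned}
\mathcal B_j&:=\{(x_j,y)\in\{0,1\}\times Y\mid y_j=y_0x_j\},\\
\mathcal B_j^{\ge}&:=\{(x_j,y)\in\{0,1\}\times Y\mid y_j\ge y_0x_j\},\\
\mathcal B_j^{\le}&:=\{(x_j,y)\in\{0,1\}\times Y\mid y_j\le y_0x_j\}.
\end{aligned}
$$
Write $\alpha(S):=1/(u_0+\sum_{t\in S}u_t)$. For $S\subseteq N\setminus j$, the inequalities of Chen et al. (2026) are
$$
y_j\ge\alpha(S\cup j)\,x_j-\sum_{t\in N\setminus(S\cup j)}u_t\,\alpha(S\cup j)\,y_t,
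\tag{Under}
$$
$$
y_j\le\alpha(S\cup j)\,x_j+\bigl(1-(u_0+u_j)\alpha(S\cup j)\bigr)y_0-\sum_{t\in S}u_t\,\alpha(S\cup j)\,y_t.
\tag{Over}
$$
Unless $S$ is specified, each label refers to the whole family.

### 2.2. Preliminaries

Let
$$
Y_1:=\{y\in Y\mid y_j=y_0\},\qquad Y_0:=\{y\in Y\mid y_j=0\}.
$$
These sets are convex. They are nonempty because they contain the images of the full and empty assortments, respectively. Substituting $x_j=0$ and $x_j=1$ in the definitions gives
$$
\mathcal B_j=(\{1\}\times Y_1)\cup(\{0\}\times Y_0),\qquad
\mathcal B_j^{\ge}=\mathcal B_j\cup(\{0\}\times Y),\qquad
\mathcal B_j^{\le}=\mathcal B_j\cup(\{1\}\times Y).
\tag{1}
$$
For every $\lambda\ge0$,
$$
\lambda Y_1=\{w\in C\mid w_j=w_0,\ u^\top w=\lambda\},\qquad
\lambda Y_0=\{w\in C\mid w_j=0,\ u^\top w=\lambda\}.
\tag{2}
$$
For $\lambda>0$ this is a rescaling. For $\lambda=0$, the conditions $w\in C$ and $u^\top w=0$ force $w_0=0$ and hence $w=0$.

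## 3. Convexification results

### 3.1. Convex hull characterization

For $y\in Y$, define $a=a(y)$ and $b=b(y)$ in $\mathbb R^{n+1}$ by $a_0=a_j=b_0=b_j=y_j$ and
$$
a_t:=\max\{0,\ y_t+y_j-y_0\},\qquad b_t:=\min\{y_t,\ y_j\}\qquad\text{for }t\in N\setminus j.
\tag{3}
$$
The following example shows where these vectors come from. It uses the data of Chen et al. (2026, Remark 3).

**Example 1.** Let $u=(1,1,2)$, $j=1$ and $y=(0.35,0.25,0.2)$. We look for a part $w$ of $y$ in which product 1 is offered, leaving a remainder $y-w$ in which it is not.

All of $y_1$ must go into $w$, so $w_0=w_1=0.25$. This leaves $0.1$ in coordinate $0$ of the remainder. The requirements on the last coordinate are therefore $0\le w_2\le0.25$ and $0\le0.2-w_2\le0.1$. Thus $w$ ranges from $a=(0.25,0.25,0.1)$ to $b=(0.25,0.25,0.2)$.

The weight of the offered part is $x_1=u^\top w$, which ranges over $[0.7,0.9]$. The largest value comes from
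$$
y=0.9\cdot\bigl(\tfrac5{18},\tfrac5{18},\tfrac4{18}\bigr)+0.1\cdot(1,0,0).
$$
The first point is not a vertex of $Y$. It already lies in $Y_1$, so there is no need to decompose it further. ∎

**Theorem 1** (Chen et al. 2026, Theorem 5). *For every $j\in N$,*
$$
\begin{aligned}
\operatorname{conv}(\mathcal B_j)&=\{(x_j,y)\in[0,1]\times Y\mid\text{(Under) and (Over)}\},\\
\operatorname{conv}(\mathcal B_j^{\ge})&=\{(x_j,y)\in[0,1]\times Y\mid\text{(Under)}\},\\
\operatorname{conv}(\mathcal B_j^{\le})&=\{(x_j,y)\in[0,1]\times Y\mid\text{(Over)}\}.
\end{aligned}
$$

The proof repeats Example 1 with one interval for each product other than $j$. Every inequality defining $C$ compares a coordinate either with zero or with coordinate $0$. The split fixes coordinate $0$ of both parts, so the remaining coordinates do not interact. The possible splits therefore form the box $a\le w\le b$, and the two families say precisely that $u^\top a\le x_j\le u^\top b$.

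### 3.2. Separation

The next result contains Theorems 3 and 4 of Chen et al. (2026). Its two sets are the ones their Algorithm 1 selects after sorting.

**Corollary 1.** *Both families are valid for $\mathcal B_j$. Given $(x_j,y)\in[0,1]\times Y$, let*
$$
S^*:=\{t\in N\setminus j\mid y_t\ge y_j\},\qquad
T^*:=\{t\in N\setminus j\mid y_t\ge y_0-y_j\}.
$$
*The point satisfies all of* (Under) *if and only if it satisfies the member with $S=S^*$. It satisfies all of* (Over) *if and only if it satisfies the member with $S=T^*$. Hence both families can be separated with $\mathcal O(n)$ arithmetic operations and comparisons.*

## 4. Applications

### 4.1. An exact formulation for quick-commerce assortment planning

For completeness, we connect Theorem 1 to the planning problem. Let segment $0$ be the store and segments $1,\dots,m$ be online. Segment $i$ has arrival probability $\lambda_i\ge0$, weights $u^i$, revenues $r^i$ and a nonempty set $\mathcal F_i\subseteq\{0,1\}^n$ of feasible assortments. The problem is
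$$
\max\Biggl\{\sum_{i=0}^m\lambda_i\frac{\sum_{j\in N}r^i_ju^i_jx^i_j}{u^i_0+\sum_{j\in N}u^i_jx^i_j}\ \Biggm|\ x^i\in\mathcal F_i,\ x^i\le x^0\text{ for all }i\Biggr\}.
\tag{QAP}
$$
Let $\Pi(\mathcal F):=\{\operatorname{ext}(x)\mid x\in\mathcal F\}$, and write $\operatorname{ext}_i$ and $\Pi_i$ when the weights are $u^i$. The following facts are due to Chen et al. (2026, Theorems 1–2 and Section 5). Part (i) also follows from He et al. (2025, Theorem 2). We claim no novelty for their short proofs.

**Proposition 1.**

(i) *For nonempty $\mathcal F\subseteq\{0,1\}^n$,*
$$
\operatorname{conv}\Pi(\mathcal F)=\{y\mid u^\top y=1,\ y_0\ge0,\ (y_1,\dots,y_n)\in y_0\operatorname{conv}\mathcal F\}.
$$
*If $Ax+Bz\le d$ is an extended formulation of $\operatorname{conv}\mathcal F$, the last condition can be replaced by $A(y_1,\dots,y_n)^\top+Bz\le dy_0$ for some $z$.*

(ii) *Problem* (QAP) *has the same optimal value as*
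$$
\begin{aligned}
\max\quad&\sum_{i=0}^m\lambda_i\sum_{j\in N}r^i_ju^i_jy^i_j\\
\text{s.t.}\quad&x\in\mathcal F_0,\quad y^i\in\operatorname{conv}\Pi_i(\mathcal F_i)&&\text{for all }i,\\
&(x_j,y^i)\text{ satisfies (Over) with weights }u^i&&\text{for all }i,j,\\
&(x_j,y^0)\text{ satisfies (Under) with weights }u^0&&\text{for all }j.
\end{aligned}
$$

### 4.2. Precedence constraints

Let $G=(N,E)$ be a directed graph in which an arc $(s,t)$ requires product $s$ to be offered whenever product $t$ is. Put
$$
Y_G:=\{y\in Y\mid y_s\ge y_t\text{ for }(s,t)\in E\}.
$$
The split $w=b$ cuts every coordinate of $y$ at the same height $y_j$, so both parts keep the order of the coordinates. Order preservation also underlies the rounding argument of Chen et al. (2026, Theorem 6). Here it gives a hull description.

**Proposition 2.** *For every $G$ and $j\in N$,*
$$
\operatorname{conv}\{(x_j,y)\in\mathcal B_j^{\ge}\mid y\in Y_G\}=\{(x_j,y)\in[0,1]\times Y_G\mid\text{(Under)}\}.
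$$

**Example 2.** The analogous statements for $\mathcal B_j^{\le}$ and $\mathcal B_j$ fail. Take $u=(1,1,1)$, $j=1$, $E=\{(2,1)\}$ and $y=(\frac12,\frac14,\frac14)\in Y_G$. Then $u^\top a=\frac12$ and $u^\top b=\frac34$, so $(\frac12,y)$ satisfies both families.

Suppose $(x_1,y)$ is a convex combination of points of $\mathcal B_1^{\le}$ that respect the arc. Let $w$ be the contribution to $y$ of the points whose assortment coordinate is $1$. Then $w_1=\frac14$ and $w_0,w_2\ge w_1$. Hence $x_1=u^\top w\ge\frac34$, so $(\frac12,y)$ lies in neither hull. ∎

## 5. Conclusion

The single-product hull is the projection of a two-term disjunction whose splits form a box. The inequalities (Over) and (Under) record the lowest and highest corners of that box. They are exponentially numerous because each free coordinate of a corner is one of two linear expressions. They are easy to separate because those choices are independent.

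## EC.1. Proofs

### EC.1.1. Proof of Theorem 1

All sets in the theorem lie in $[0,1]\times Y$, so let $(x_j,y)\in[0,1]\times Y$. Since $0\le y_t\le y_0$ for all $t\in N$, definition (3) gives $0\le a\le b\le y$. Therefore
$$
0\le u^\top a\le u^\top b\le1.
\tag{4}
$$

**The inequalities.** After division by $\alpha(S\cup j)>0$, (Under) and (Over) read
$$
\begin{aligned}
x_j&\le(u_0+u_j)y_j+\sum_{t\in S}u_ty_j+\sum_{t\in N\setminus(S\cup j)}u_ty_t,\\
x_j&\ge(u_0+u_j)y_j+\sum_{t\in S}u_t(y_t+y_j-y_0).
\end{aligned}
\tag{5}
$$
The strongest member of each family is found by deciding separately for each $t$ whether it belongs to $S$. As $u_t\ge0$, this gives
$$
\text{(Under)}\iff x_j\le u^\top b,\qquad\qquad\text{(Over)}\iff x_j\ge u^\top a.
\tag{6}
$$

**The equality set.** The sets $Y_1$ and $Y_0$ are nonempty and convex. By (1), the point $(x_j,y)$ therefore lies in $\operatorname{conv}(\mathcal B_j)$ if and only if there is a vector $w$ with
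$$
w\in x_jY_1\qquad\text{and}\qquad y-w\in(1-x_j)Y_0.
$$
By (2) and $y\in Y$, these conditions are equivalent to $u^\top w=x_j$ together with
$$
w_0=w_j=y_j,\qquad 0\le w_t\le y_j,\qquad 0\le y_t-w_t\le y_0-y_j\qquad\text{for }t\in N\setminus j.
$$
The last display says exactly that $a\le w\le b$. Since $u\ge0$, the values of $u^\top w$ on this box fill the interval $[u^\top a,u^\top b]$. Thus
$$
(x_j,y)\in\operatorname{conv}(\mathcal B_j)\iff u^\top a\le x_j\le u^\top b.
\tag{7}
$$
By (6), this is the first statement.

**The one-sided sets.** The subset of $[0,1]\times Y$ defined by (Under) is convex. By (4), (6) and (7), it contains $\mathcal B_j\cup(\{0\}\times Y)=\mathcal B_j^{\ge}$. Conversely, each of its points $(x_j,y)$ lies on the segment from $(0,y)\in\mathcal B_j^{\ge}$ to $(u^\top b,y)\in\operatorname{conv}(\mathcal B_j)$. Hence it equals $\operatorname{conv}(\mathcal B_j^{\ge})$.

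In the same way, the subset defined by (Over) is convex and contains $\mathcal B_j\cup(\{1\}\times Y)=\mathcal B_j^{\le}$. Each of its points lies on the segment from $(u^\top a,y)\in\operatorname{conv}(\mathcal B_j)$ to $(1,y)\in\mathcal B_j^{\le}$. Hence it equals $\operatorname{conv}(\mathcal B_j^{\le})$. ∎

### EC.1.2. Proof of Corollary 1

Validity is part of Theorem 1. Term by term, $S^*$ minimizes the first right-hand side in (5), and $T^*$ maximizes the second. One pass through the products forms both sets and evaluates both inequalities. ∎

### EC.1.3. Proof of Proposition 1

(i) Let $K$ be the convex cone generated by the vectors $(1,x)$ with $x\in\mathcal F$. The right-hand side is $\{y\in K\mid u^\top y=1\}$. The cone $K$ is also generated by the vectors $\operatorname{ext}(x)$, each of which has $u^\top\operatorname{ext}(x)=1$. A nonnegative combination $y$ of these vectors has $u^\top y=1$ exactly when its coefficients sum to one. This proves the equality.

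For $y_0>0$, the extended formulation follows by rescaling $z$. It has no solution with $y_0=0$. In such a solution, $(y_1,\dots,y_n)$ would be a recession direction of the nonempty bounded set $\operatorname{conv}\mathcal F$. This would give $y=0$, contrary to $u^\top y=1$.

(ii) In each of the three sets of Theorem 1, the slices $x_j=0$ and $x_j=1$ are convex. Taking the convex hull therefore adds no point with binary $x_j$. So the last two groups of constraints say that $y^0_j=y^0_0x_j$ and $y^i_j\le y^i_0x_j$ for all $i,j$. Any feasible solution of (QAP) now gives a feasible solution of the same value, by setting $x=x^0$ and $y^i=\operatorname{ext}_i(x^i)$.

Conversely, take a feasible solution of the formulation. The equations $y^0_j=y^0_0x_j$ and normalization give $y^0=\operatorname{ext}_0(x)$. For $i\ge1$, write $y^i$ as a convex combination, with positive coefficients, of vectors $\operatorname{ext}_i(x')$ with $x'\in\mathcal F_i$. Since $y^i_j=0$ whenever $x_j=0$, every such $x'$ satisfies $x'\le x$. Let $x^i$ be one with the largest revenue for segment $i$, and put $x^0=x$. The result is feasible for (QAP). Its value is at least as large, because the objective is linear in $y^i$ and $\lambda_i\ge0$. ∎

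### EC.1.4. Proof of Proposition 2

The inclusion from left to right follows from Theorem 1 and the convexity of $Y_G$.

Conversely, let $y\in Y_G$ and $0\le x_j\le u^\top b$. For every $t\in\{0\}\cup N$,
$$
b_t=\min\{y_t,y_j\},\qquad y_t-b_t=\max\{0,\ y_t-y_j\}.
$$
Each of the vectors $b$ and $y-b$ is thus obtained by applying one nondecreasing function to all coordinates of $y$, so both satisfy the arc inequalities. The split $w=b$ of Section EC.1.1, with a zero part omitted, therefore expresses $(u^\top b,y)$ as a convex combination of points of $\mathcal B_j$ whose $y$-components lie in $Y_G$. The point $(0,y)$ also belongs to the set being convexified, and $(x_j,y)$ lies between these two points. ∎
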